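# A Necessary and Sufficient Condition for the Existence of Stochastic Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic derivatives, introduced by Arya, Schauer, Schäfer and Rackauckas, extend automatic differentiation to programs with discrete randomness. Their existence theorem assumes that a conditional jump rate and a conditional jump law converge, and this can fail after a single comparison. We determine which programs can be reparameterized to have a stochastic derivative at almost every input. For laws that are absolutely continuous in the 1-Wasserstein distance, and with the defining limit taken in mean, we give a necessary and sufficient condition. It holds exactly when some parameterization has paths of finite expected variation with no Cantor part. It also holds exactly when some combination of pathwise, score-function and measure-valued estimators is unbiased. For the original almost-sure definition we prove a converse to unbiasedness under an $L\log L$ condition, and show that the logarithm cannot be lowered. Finally, we construct a bounded discrete program with mean $p$ that no reparameterization makes differentiable.

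## 1 Introduction

Automatic differentiation of a stochastic program $X(p)$ seeks a second program whose mean is the derivative of $\mathbb E f(X(p))$. Arya et al. [1] do this with a *stochastic derivative*. It consists of a pathwise derivative $\delta$, a weight $w$ and an alternative output $Y$, and it satisfies

$$\frac{d}{dp}\mathbb E f(X(p))=\mathbb E\big[\nabla f(X(p))\cdot\delta+w\,(f(Y)-f(X(p)))\big].\tag{1}$$

Their existence theorem [1, Theorem 2.4] assumes that, given $X(p)$, the rate of large jumps is dominated and converges, and that the law of such a jump converges as well. These assumptions concern the way random numbers are shared between inputs. They fail for the program that draws a uniform $U$ and returns $(U,\mathbf 1\{U\le p\})$, although its expectations are easy to differentiate. Is such a failure always caused by a poor choice of parameterization? If not, which programs have a good one?

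We answer both questions.

- **Characterization.** We give a necessary and sufficient condition, on the laws of the outputs alone, for a reparameterization to have stochastic derivatives in mean (Theorem 2.3). Every program that moves by drift and jumps, with finite expected variation, has such a reparameterization (Corollary 2.4).
- **Completeness.** Any unbiased estimator that evaluates $\nabla f$ at the output and $f$ at arbitrarily many points can be replaced by a stochastic derivative in mean. Its first-moment cost can be brought arbitrarily close to the minimum over all such estimators.
- **The original definition.** An unbiased triple with $w\ge0$ and an $L\log L$ moment yields a stochastic derivative in exactly the sense of [1]. No limits need to be assumed (Theorem 2.5).

Section 3 shows that reparameterization is needed, that the condition can fail, and that the logarithm is sharp.

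### 1.1 Related work

The closest result is [1, Theorem 2.4], which builds on smoothed perturbation analysis [2]. Later work applies stochastic derivatives to Metropolis–Hastings [3] and derives estimators by sound program transformations [4, 5]. Discontinuous outputs can also be treated by measure-valued derivatives [6], generalized likelihood ratios [7, 8] and boundary sampling [9, 10]. These works give sufficient conditions for particular estimators. We know of no earlier characterization of the families of laws that admit stochastic derivatives.

Pathwise estimators correspond to solutions of the continuity equation [11]. For $r>1$, absolutely continuous curves in the Wasserstein distance $W_r$ lift to absolutely continuous random paths [12, Chapter 8]. For $r=1$, Abedi, Li and Schultz [13] obtain paths of bounded variation, and Almi, Rossi and Savaré [14] describe the associated singular flux. Such paths may have a Cantor part, and their jumps need not have a rate given the current state, so they need not have stochastic derivatives. Theorem 2.3 decides when the Cantor part can be removed, and shows that the jumps can then always be given a rate.

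Our tools have known antecedents. Lemmas A.1 and A.2 adapt arguments on the completion of measures in the Kantorovich norm [15] and on supports in Lipschitz-free spaces [16]. Condition (c) below resembles the closability conditions in [17]. Proposition A.4 is a form of the superposition principle for jump processes [18, 19], proved by the smoothing strategy of [12]. We include its proof because we need unbounded coefficients and both directions of time.

## 2 Stochastic derivatives of general programs

A stochastic program is an $\mathbb R^d$-valued process $X(p)$, $p\in[0,1]$. Let $\mu_p$ be the law of $X(p)$, and write $\mu_pf=\mathbb Ef(X(p))$. A *reparameterization* of $X$ is any process $Z$ with $Z(p)\sim\mu_p$ for every $p$. Let $\mathcal D=C_c^\infty(\mathbb R^d)$, and let $\mathcal C$ be the class of $C^1$ functions with bounded gradient.

### 2.1 Strict derivatives and derivatives in mean

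Fix $p$, and put $dX(\varepsilon)=X(p+\varepsilon)-X(p)$ and $\Delta_\varepsilon f=f(X(p+\varepsilon))-f(X(p))$. Conditional expectations given $X(p)$ are computed from a regular conditional distribution. We call the notion of [1, Definition 2.2] *strict*.

**Definition 2.1 (Strict derivative [1]).** A triple $(\delta,w,Y)$ is a strict right stochastic derivative at $p$ if $dX(\varepsilon)/\varepsilon\to\delta$ almost surely as $\varepsilon\to0$, and there are integrable $B>|\delta|$ and $W$ with the following properties. The events $A_B(\varepsilon)=\{|dX(\varepsilon)|>B|\varepsilon|\}$ satisfy
$$\mathbb P(A_B(\varepsilon)\mid X(p))\le W|\varepsilon|\tag{2}$$
for $\varepsilon>0$. For every bounded $f$ with bounded derivative, almost surely as $\varepsilon\downarrow0$,
$$\varepsilon^{-1}\,\mathbb E[\Delta_\varepsilon f\,\mathbf 1_{A_B(\varepsilon)}\mid X(p)]\to\mathbb E[w(f(Y)-f(X(p)))\mid X(p)].\tag{3}$$

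Replacing dominated convergence by convergence in $L^1$ gives a second notion.

**Definition 2.2 (Derivative in mean).** A triple with $\mathbb E[|\delta|+|w|\min(|Y-X(p)|,1)]<\infty$ is a right stochastic derivative in mean at $p$ if $dX(\varepsilon)/\varepsilon\to\delta$ almost surely as $\varepsilon\to0$, and for every bounded $f\in\mathcal C$,
$$\varepsilon^{-1}\,\mathbb E[\Delta_\varepsilon f\mid X(p)]\to\mathbb E\big[\nabla f(X(p))\cdot\delta+w(f(Y)-f(X(p)))\mid X(p)\big]\tag{4}$$
in $L^1$ as $\varepsilon\downarrow0$.

Left derivatives use negative $\varepsilon$. Taking expectations in (4) gives the one-sided form of (1).

A strict derivative with integrable $w$, such as the one constructed in [1], is a derivative in mean. Indeed, (2) dominates the convergence in (3), while off $A_B(\varepsilon)$ the quotient $\Delta_\varepsilon f/\varepsilon$ is bounded by $B\|\nabla f\|_\infty$.

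### 2.2 Existence of stochastic derivatives

Call $X$ *absolutely continuous* if each $\mu_p$ has a finite first moment and there is an integrable function $s$ such that
$$|\mu_qf-\mu_pf|\le\int_p^q s(t)\,dt\qquad\text{for all }p<q\text{ and all 1-Lipschitz }f.$$
This is absolute continuity in $W_1$. It implies that, for almost every $p$, the derivative
$$L_pf=\frac d{dp}\mu_pf$$
exists for all $f\in\mathcal D$ (Appendix A.1). Put $\|L_p\|=\sup\{L_pf:f\in\mathcal D,\ \|\nabla f\|_\infty\le1\}$.

Call $X$ a *drift–jump program* if its paths are right-continuous with left limits and
$$X(p)=X(0)+\int_0^pX'(t)\,dt+\sum_{0<t\le p}\Delta X(t),\qquad \mathbb E\Big[|X(0)|+\int_0^1|X'|+\sum_t|\Delta X(t)|\Big]<\infty,$$
where $\Delta X(t)=X(t)-X(t-)$. The number of jumps may be infinite.

**Theorem 2.3 (Existence).** *For an absolutely continuous program $X$, the following are equivalent.*

**(a)** *Some reparameterization has a right stochastic derivative in mean at almost every $p$.*

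**(b)** *For almost every $p$ there are random variables $\delta$ and $(w_i,Y_i,Y_i')_{i\ge1}$, jointly distributed with $X(p)$, such that $\mathbb E[|\delta|+\sum_i|w_i|\min(|Y_i-Y_i'|,1)]<\infty$ and*
$$L_pf=\mathbb E\Big[\nabla f(X(p))\cdot\delta+\sum_iw_i\big(f(Y_i)-f(Y_i')\big)\Big]\qquad\text{for all }f\in\mathcal D.$$

**(c)** *For almost every $p$, we have $L_pf_n\to0$ for every sequence $f_n\in\mathcal D$ with*
$$\sup_n\|\nabla f_n\|_\infty<\infty,\qquad\|f_n\|_\infty\to0,\qquad\int|\nabla f_n|\,d\mu_p\to0.\tag{5}$$

**(d)** *Some reparameterization is a drift–jump program.*

*If these hold and $\eta>0$, then a single drift–jump reparameterization $Z$ has right and left derivatives in mean, $(\delta,w_R,Y)$ and $(\delta,w_L,Y)$, at almost every $p$. Here $w_L\le0\le w_R$, the alternative $Y$ is an independent copy of $Z(p)$, and (4) holds for all $f\in\mathcal C$. For either weight,*
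$$\mathbb E\big[|\delta|+|w|\,|Y-Z(p)|\big]\le(1+\eta)\|L_p\|.\tag{6}$$

*Proof sketch.* The main implication is from (c) to the last assertion. Write $L_pf=\int\nabla f\cdot d\nu$ for a vector measure $\nu$ of least mass. The part of $\nu$ with a density with respect to $\mu_p$ gives $\delta$. Condition (c) forces the rest to be a norm limit of finite differences. Positivity of the laws on both sides of $p$ allows these differences to be taken within the support of $\mu_p$, and then between two independent runs. Finally, we build a process with the resulting drift and jump rates. The full proof is in Appendices A.2–A.4.

The estimators in (b) include the pathwise, score-function and measure-valued estimators and their sums. Each satisfies
$$\mathbb E\Big[|\delta|+\sum_i|w_i||Y_i-Y_i'|\Big]\ge\|L_p\|,$$
so (6) is optimal up to the factor $1+\eta$. An absolutely continuous program that meets the assumptions of [1, Theorem 2.4] at almost every input satisfies (a). Since $\mathcal C$ contains the coordinate functions, the theorem also gives unbiased estimates of $d\,\mathbb EX(p)/dp$.

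For drift–jump programs, absolute continuity can be dropped.

**Corollary 2.4.** *Every drift–jump program has a reparameterization with right and left stochastic derivatives in mean at almost every $p$.*

This applies to code with comparisons of continuous random quantities and with while loops, two constructs raised in [1, Section 4], provided its paths are of drift–jump type. No transversality, density or independence condition is imposed.

### 2.3 A converse to unbiasedness

The theorem of [1] produces a triple satisfying (1), with $w\ge0$ and $|\delta|+w$ integrable. With one more logarithm, integrated over the input, the implication can be reversed.

**Theorem 2.5 (Strict existence).** *Let $X$ be absolutely continuous. Suppose that, for almost every $p$, a triple $(\delta_p,w_p,Y_p)$ with $w_p\ge0$ satisfies (1) for all $f\in\mathcal D$. Suppose also that the law of $(X(p),\delta_p,w_p,Y_p)$ is measurable in $p$, and that*
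$$\int_0^1\mathbb E\Big[(|\delta_p|+w_p)\log(e+|\delta_p|+w_p)+w_p|Y_p-X(p)|\Big]dp<\infty.\tag{7}$$
*Then some reparameterization $Z$ has a strict right stochastic derivative $(\delta,w,Y)$ at almost every $p$, where $(Z(p),\delta,w,Y)$ has the law of $(X(p),\mathbb E[\delta_p\mid X(p)],w_p,Y_p)$.*

*The statement is false if $\log$ is replaced by $\log^\alpha$ for any $\alpha<1$.*

*Proof sketch.* Build a process whose drift and jump kernel are those of the triple. The Hardy–Littlewood maximal function in $p$, applied along each path to the speed plus the jump rate, supplies both $B$ and $W$. The full proof is in Appendix A.5, and sharpness is proved in Section 3.3.

The corresponding statement for left derivatives follows by reflecting $p$.

## 3 Examples and counterexamples

### 3.1 A comparison with a retained random number

Let $X(p)=(U,\mathbf 1\{U\le p\})$ with $U$ uniform on $[0,1]$, and fix $0<p<1$. If $f$ equals the second coordinate on $[0,1]^2$, the left side of (4) is $\varepsilon^{-1}\mathbf 1\{p<U\le p+\varepsilon\}$. This has mean 1 and tends to 0 almost surely. So the program as written has no right derivative in mean. It has no strict one either, since (2) and (3) would force convergence in $L^1$.

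On the other hand,
$$\mu_pf=p\int_0^1f(pu,1)\,du+(1-p)\int_0^1f(p+(1-p)u,0)\,du.$$
Differentiating gives (1) with $Y=(pU',1)$, for an independent uniform $U'$, and
$$(\delta,w)=\Big(\big(\tfrac Up,0\big),\,0\Big)\ \text{ if }U\le p,\qquad(\delta,w)=\Big(\big(\tfrac{1-U}{1-p},0\big),\,\tfrac1{1-p}\Big)\ \text{ if }U>p.$$
Condition (7) holds, so a reparameterization has strict derivatives.

### 3.2 A discrete program with no stochastic derivative

Take independent fair bits $a_n,b_n$, and put
$$\xi=\sum_{n\ge1}2a_n4^{-n},\qquad\zeta=\sum_{n\ge1}b_n4^{-n}.$$
The base-4 digits of $\xi+\zeta$ are $2a_n+b_n$. Hence $\xi+\zeta$ is uniform on $[0,1]$ and almost surely determines $\xi$. Let $H$ be the continuous distribution function of $\xi$, and define
$$X(p)=H(p-\zeta).$$

Each $p$ has at most two base-4 expansions, so $p-\zeta$ almost surely avoids the Cantor set supporting $\xi$. Thus $X(p)$ is almost surely a dyadic rational in $[0,1]$.

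Write $H(\xi)=g(\xi+\zeta)$ with $g$ measurable. For $f\in\mathcal C$ we have $f(H(t))=f(0)+\int_{-\infty}^tf'(H)\,dH$, and therefore
$$\mu_pf=f(0)+\mathbb E\big[f'(H(\xi))\mathbf 1\{\xi+\zeta\le p\}\big]=f(0)+\int_0^pf'(g(t))\,dt.$$
So $X$ is absolutely continuous, $\mathbb EX(p)=p$, and $L_pf=f'(g(p))$ for almost every $p$.

Since $H(\xi)$ is uniform, $g(p)$ is not dyadic for almost every $p$, and then $\mu_p(\{g(p)\})=0$. Choose $\psi\in\mathcal D$ with $\psi'(0)=1$. The functions $f_n(x)=\psi(n(x-g(p)))/n$ satisfy (5), but $L_pf_n=1$. At almost every input, therefore, no estimator of the form (b) is unbiased and no reparameterization has a derivative in mean.

The paths of $X$ are continuous, bounded and nondecreasing. So the absence of a Cantor part cannot be dropped from Corollary 2.4.

### 3.3 Sharpness of the logarithm

For $n\ge1$ put $r_n=8^{-n}$. Choose disjoint intervals $(b_{nj}-r_n,\,b_{nj}+2r_n)\subset[0,1]$ for $0\le j<2^n$; their total length is 1. Let $\tau(u)=(1-|2u-1|)_+$, and let $\{\cdot\}$ denote the fractional part. The program selects the particle $(n,j)$ with probability $2^{-n}/(n(n+1))$ and returns its position
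$$X(p)=b_{nj}+r_n\,\tau\big(2^n\{p/r_n\}-j\big).$$
The particles of level $n$ take turns moving, at speed $2^{n+1}$, in slots of length $r_n2^{-n}$. For almost every $p$,
$$\mathbb E\big[|X'(p)|\log^\alpha(e+|X'(p)|)\big]=2\sum_n\frac{\log^\alpha(e+2^{n+1})}{n(n+1)},$$
which is finite for $\alpha<1$. By Fubini's theorem, $X$ is absolutely continuous and the triple $(X'(p),0,X(p))$ satisfies (1) for almost every $p$.

Suppose some reparameterization $Z$ satisfies (2) at some $p<1$. Take $n$ with $r_n<1-p$, and take $1\le l<2^n$. The particle of level $n$ that moves $l$ slots after the current one is at its resting point $b$ at input $p$. It reaches $b+r_n$ at an input $p+\varepsilon$ with $\varepsilon\le(l+1)r_n2^{-n}$.

Every atom of $\mu_{p+\varepsilon}$ is then at distance at least $r_n$ from $b$. Given $Z(p)=b$, either $A_B(\varepsilon)$ occurs or $B\ge r_n/\varepsilon$. By (2) and Markov's inequality,
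$$1\le\frac\varepsilon{r_n}\,\mathbb E[W+B\mid Z(p)=b]\le\frac{l+1}{2^n}\,\mathbb E[W+B\mid Z(p)=b].$$
Summing over these particles gives
$$\mathbb E[W+B]\ge\sum_{n:\,r_n<1-p}\frac1{n(n+1)}\sum_{l=1}^{2^n-1}\frac1{l+1}=\infty,$$
a contradiction. This proves the last sentence of Theorem 2.5. It also shows that "in mean" cannot be replaced by "strict" in Theorem 2.3 or Corollary 2.4.

### 3.4 The weight need not be integrable

Let $G$ be the quantile function of $\xi$ from Section 3.2, and let $X(p)=G(U)+2\cdot\mathbf 1\{U\le p\}$. This drift–jump program has one jump. Its laws are atomless and lie on a fixed compact nowhere dense set $S$. At a continuity point $p\in(0,1)$ of $G$, we have $L_pf=f(G(p)+2)-f(G(p))$.

Choose $f_n\in\mathcal D$ with values in $[0,1]$, supported within $1/n$ of $G(p)$, with $f_n(G(p))=1$ and $f_n'=0$ on $S$. Suppose a reparameterization $Z$ has a right derivative in mean at $p$. On $\{f_n(Z(p))=0\}$ the left side of (4) is nonnegative, and hence so is its limit. Therefore
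$$-1=L_pf_n\ge-\mathbb E\big[|w|\,\mathbf 1\{f_n(Z(p))>0\}\big].$$
The events on the right have probability tending to 0, so $\mathbb E|w|=\infty$. This is why Definition 2.2 multiplies the weight by the size of the jump.

## 4 Limitations and outlook

Our results concern reparameterizations and almost every input. Neither qualification can be removed, as Section 3.1 and the program $X(p)=|p-\frac12|$ show. For a prescribed parameterization at a prescribed input, they do not replace [1, Theorem 2.4].

The weights in Theorem 2.3 come from a separation argument, and we give no efficient algorithm or chain rule for them. The bound (6) controls a first moment, so the variance may be infinite. Natural next questions are to characterize the programs that admit a stochastic derivative of finite variance, and to find one reparameterization that serves all directions of a vector input.

## References

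[1] G. Arya, M. Schauer, F. Schäfer, C. Rackauckas. Automatic differentiation of programs with discrete randomness. *NeurIPS*, 2022. arXiv:2210.08572.

[2] M. C. Fu, J.-Q. Hu. *Conditional Monte Carlo: Gradient Estimation and Optimization Applications*. Kluwer, 1997.

[3] G. Arya, R. Seyer, et al. Differentiating Metropolis-Hastings to optimize intractable densities. arXiv:2306.07961.

[4] A. K. Lew, M. Huot, S. Staton, V. K. Mansinghka. ADEV: Sound automatic differentiation of expected values of probabilistic programs. *POPL*, 2023.

[5] G. Arya, M. Huot, M. Schauer, A. K. Lew, F. A. Saad. GradInf: Gradient estimation as probabilistic inference. *PLDI*, 2026. arXiv:2607.07840.

[6] G. Ch. Pflug. *Optimization of Stochastic Models*. Kluwer, 1996.

[7] Y. Peng, M. C. Fu, J.-Q. Hu, B. Heidergott. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research*, 2018.

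[8] X. Ren, M. C. Fu. Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. arXiv:2504.19366.

[9] W. Lee, H. Yu, H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.

[10] E. Lakshtanov. Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137.

[11] M. Jankowiak, F. Obermeyer. Pathwise derivatives beyond the reparameterization trick. *ICML*, 2018.

[12] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.

[13] E. Abedi, Z. Li, T. Schultz. Absolutely continuous and BV-curves in 1-Wasserstein spaces. arXiv:2209.04268. See also arXiv:2608.28586.

[14] S. Almi, R. Rossi, G. Savaré. The superposition principle for the continuity equation with singular flux. arXiv:2506.15333.

[15] G. Bouchitté, T. Champion, C. Jimenez. Completion of the space of measures in the Kantorovich norm. *Riv. Mat. Univ. Parma*, 2005.

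[16] R. J. Aliaga, E. Pernecká. Supports and extreme points in Lipschitz-free spaces. *Rev. Mat. Iberoam.*, 2020.

[17] G. Alberti, D. Bate, A. Marchese. On the closability of differential operators. *J. Funct. Anal.*, 2025.

[18] T. G. Kurtz. Martingale problems for conditional distributions of Markov processes. *Electron. J. Probab.*, 1998.

[19] M. Röckner, L. Xie, X. Zhang. Superposition principle for non-local Fokker–Planck–Kolmogorov operators. *Probab. Theory Related Fields*, 2020.

[20] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. 2nd ed., Springer, 2003.

[21] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

## Appendix A: Proofs

### A.1 Preliminaries

Give $\mathcal D$ the norm $\|\nabla f\|_\infty$. Let $\mathcal D^*$ be its dual, and fix a countable dense set $\mathcal D_0\subset\mathcal D$.

Let $X$ be absolutely continuous. Almost every $p\in(0,1)$ is a Lebesgue point of $s$ at which $\mu_pf$ is differentiable for all $f\in\mathcal D_0$. By density, $L_p$ then exists on all of $\mathcal D$, and $\|L_p\|\le s(p)$. Also,
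$$\mu_qf-\mu_pf=\int_p^qL_tf\,dt\qquad(f\in\mathcal D).\tag{8}$$

Fix $\chi\in\mathcal D$ equal to 1 on the unit ball, and put $\chi_n=\chi(\cdot/n)$. For $f\in\mathcal C$, the gradients of $f\chi_n$ are uniformly bounded. After mollification we obtain functions in $\mathcal D$, with uniformly bounded gradients, that converge pointwise to $f$ together with their gradients. Identities below are extended from $\mathcal D$ to $\mathcal C$ by dominated convergence along this sequence.

Define $e_{x,y}\in\mathcal D^*$ by $e_{x,y}f=f(y)-f(x)$. It depends continuously on $(x,y)$ and has norm at most $|y-x|$. Let $\mathcal F\subset\mathcal D^*$ be the closed linear span of these functionals.

### A.2 Representing the derivative by two independent runs

Let $\mu$ be a probability measure with finite first moment and support $S$. Let $\mathcal E(\mu)$ be the linear space of all $L\in\mathcal D^*$ such that

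1. $Lf_n\to0$ for every sequence satisfying (5) with $\mu$ in place of $\mu_p$, and
2. $Lf=0$ whenever the support of $f\in\mathcal D$ is disjoint from $S$.

For a vector field $v$ and a function $k\ge0$, put
$$T_\mu(v,k)f=\int\nabla f\cdot v\,d\mu+\iint k(x,y)\,(f(y)-f(x))\,\mu(dx)\mu(dy),$$
$$c_\mu(v,k)=\int|v|\,d\mu+\iint k(x,y)\,|y-x|\,\mu(dx)\mu(dy).$$
If $c_\mu(v,k)<\infty$, then $T_\mu(v,k)\in\mathcal E(\mu)$ by dominated convergence.

**Lemma A.1.** *Every $L\in\mathcal E(\mu)$ can be written as $L=T_\mu(v,0)+\ell$, where $\ell\in\mathcal F$ and $\int|v|\,d\mu+\|\ell\|\le\|L\|$.*

*Proof.* The map $f\mapsto\nabla f$ embeds $\mathcal D$ isometrically in $C_0(\mathbb R^d;\mathbb R^d)$. By the Hahn–Banach and Riesz theorems, $Lf=\int\nabla f\cdot d\nu$ for a vector measure $\nu$ of total mass $\|L\|$. Decompose $\nu=v\mu+\nu^s$ with $\nu^s\perp\mu$, and set $\ell f=\int\nabla f\cdot d\nu^s$. The norm inequality follows, and it remains to prove that $\ell\in\mathcal F$.

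We claim that $\ell f_n\to0$ whenever $\|\nabla f_n\|_\infty\le1$ and $\|f_n\|_\infty\to0$. Given $\theta>0$, choose a compact $\mu$-null set $A$ with $|\nu^s|(A^c)<\theta$. Choose $\varphi_m\in\mathcal D$ with values in $[0,1]$ converging pointwise to $\mathbf 1_A$. Let $m(n)\to\infty$ so slowly that $\|f_n\nabla\varphi_{m(n)}\|_\infty\to0$.

The functions $g_n=\varphi_{m(n)}f_n$ satisfy (5), because $\int\varphi_m\,d\mu\to0$. Hence $Lg_n\to0$. But
$$Lg_n=\int\varphi_{m(n)}\nabla f_n\cdot d\nu+o(1)=\int_A\nabla f_n\cdot d\nu^s+o(1).$$
So $\limsup|\ell f_n|\le\theta$, which proves the claim.

Let $\kappa_r$ be a smooth mollifier supported in the ball of radius $r$, and put $\ell_rf=\ell(f*\kappa_r)$. If $\|\nabla f\|_\infty\le1$, then $f-f*\kappa_r$ is bounded by $r$ and its gradient is bounded by 2. The claim therefore gives $\|\ell-\ell_r\|\to0$ as $r\to0$. Since $\int\nabla\kappa_r=0$,
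$$\ell_r=\iint e_{x,y}\,\nabla\kappa_r(x-y)\,dy\cdot\nu^s(dx).$$
This is a Bochner integral with values in $\mathcal F$. As $\mathcal F$ is closed, $\ell\in\mathcal F$. ∎

**Lemma A.2.** *Every $\ell\in\mathcal F\cap\mathcal E(\mu)$ lies in the norm closure of $\mathcal B=\{T_\mu(0,k):k\ge0,\ c_\mu(0,k)\le\|\ell\|\}$.*

*Proof.* The set $\mathcal B$ is convex, and its elements are Bochner integrals of the $e_{x,y}$, so $\mathcal B\subset\mathcal F$. By the separation theorem, it suffices to show that $\Lambda(\ell)\le\sup_{\mathcal B}\Lambda$ for each $\Lambda\in\mathcal F^*$.

The function $u(x)=\Lambda(e_{0,x})$ is Lipschitz, and $\Lambda(e_{x,y})=u(y)-u(x)$. Let $a$ be the Lipschitz constant of $u|_S$. Taking $k$ concentrated on small neighbourhoods of pairs of distinct points of $S$ shows that $\sup_{\mathcal B}\Lambda\ge a\|\ell\|$.

Extend $u|_S$ to an $a$-Lipschitz function $u_1$ on $\mathbb R^d$, and put $u_0=u-u_1$, which vanishes on $S$. Clip $u_1$ between $\pm(n^2-|x|)_+/n$ and mollify. This gives $f_n\in\mathcal D$ with $f_n\to u_1$ pointwise and $\|\nabla f_n\|_\infty\le a+1/n$.

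Apply the same operations to $\operatorname{sgn}(u_0)(|u_0|-1/n)_+$, which vanishes on a uniform neighbourhood of $S$. With a small enough mollifier, this gives $g_n\in\mathcal D$ supported off $S$, with uniformly bounded gradients and $g_n\to u_0$ pointwise.

The convergence $\ell'(f_n+g_n)\to\Lambda(\ell')$ holds for $\ell'=e_{x,y}$. By linearity and the uniform gradient bound, it holds for all $\ell'\in\mathcal F$. Since $\ell g_n=0$, we get $\Lambda(\ell)=\lim\ell f_n\le a\|\ell\|$. ∎

**Proposition A.3.** *Let $X$ be absolutely continuous and satisfy (c), and let $\eta>0$. There are jointly Borel functions $v_p(x)$ and $k_p(x,y)\ge0$ such that, for almost every $p$,*
$$L_p=T_{\mu_p}(v_p,k_p),\qquad c_{\mu_p}(v_p,k_p)\le(1+\eta)\|L_p\|.$$

*Proof.* We first check that $L_p\in\mathcal E(\mu_p)$ for almost every $p\in(0,1)$. Property 1 is (c). If $f\in\mathcal D$ is supported off the support of $\mu_p$, choose $g\in\mathcal D$ with the same property and $g\ge|f|$. The functions $q\mapsto\mu_qg$ and $q\mapsto\mu_q(g+f)$ are nonnegative and vanish at $q=p$. Their derivatives vanish there, so $L_pf=0$.

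Consider the pairs $(v,k)$ of continuous compactly supported functions with $k\ge0$, and enumerate a countable set $\mathcal Q$ that is uniformly dense among them. Such pairs are dense in the relevant $L^1$ spaces for every $\mu$. So Lemmas A.1 and A.2 show that, for $R\in\mathcal E(\mu)$ and $\theta>0$, some $(v,k)\in\mathcal Q$ satisfies
$$\|R-T_\mu(v,k)\|\le\theta,\qquad c_\mu(v,k)\le\|R\|+\theta.\tag{9}$$

If $L_p=0$, take $v_p=0$ and $k_p=0$. Otherwise set $R_0=L_p$ and $\theta_n=\eta2^{-n-1}\|L_p\|$ for $n\ge1$. Let $(v^n,k^n)$ be the first element of $\mathcal Q$ satisfying (9) for $R_{n-1}$ and $\theta_n$, and put
$$R_n=R_{n-1}-T_{\mu_p}(v^n,k^n)\in\mathcal E(\mu_p).$$
Norms are suprema over $\mathcal D_0$, so each choice is measurable in $p$. We have $\|R_n\|\to0$ and
$$\sum_nc_{\mu_p}(v^n,k^n)\le\|L_p\|+2\sum_n\theta_n=(1+\eta)\|L_p\|.$$
Take $v_p=\sum_nv^n$ and $k_p=\sum_nk^n$, setting each to zero where its series fails to converge absolutely. Set $k_p=0$ on the diagonal. ∎

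### A.3 Construction of a reparameterization

Given a Borel field $v_p(x)$ and a nonnegative kernel $K_p(x,dy)$ with $K_p(x,\{x\})=0$, put
$$\mathcal G_pf(x)=v_p(x)\cdot\nabla f(x)+\int(f(y)-f(x))\,K_p(x,dy),$$
$$c(p)=\int\Big(|v_p(x)|+\int|y-x|\,K_p(x,dy)\Big)\mu_p(dx).$$

**Proposition A.4.** *Suppose the laws $\mu_p$ have finite first moments, $c$ is integrable, and*
$$\mu_qf-\mu_pf=\int_p^q\mu_t(\mathcal G_tf)\,dt\qquad(p<q,\ f\in\mathcal D).\tag{10}$$
*Then there is a drift–jump program $Z$ with $Z(p)\sim\mu_p$ for all $p$. Its drift is $v_t(Z(t))$, and its jumps have compensator $K_t(Z(t-),dy)\,dt$. For $f\in\mathcal C$ and $p<q$,*
$$\mathbb E[f(Z(q))-f(Z(p))\mid Z(p)]=\mathbb E\Big[\int_p^q\mathcal G_tf(Z(t))\,dt\,\Big|\,Z(p)\Big].\tag{11}$$
*Suppose in addition that $\mu_p(dx)K_p(x,dy)=\mu_p(dy)K^*_p(y,dx)$ for a kernel $K^*$, and let $\mathcal G^*$ be built from $(-v,K^*)$. Then the same $Z$ satisfies*
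$$\mathbb E[f(Z(p))-f(Z(q))\mid Z(q)]=\mathbb E\Big[\int_p^q\mathcal G^*_tf(Z(t))\,dt\,\Big|\,Z(q)\Big].\tag{12}$$

*Proof.* By A.1, (10) holds for $f\in\mathcal C$.

**Step 1: The equation induces fluxes on a lattice.** Fix $0<\sigma<1$ and put $h=\sigma^2$. Let $\gamma$ be the probability density proportional to $\exp(-\sqrt{1+|z/\sigma|^2})$. For $i\in h\mathbb Z^d$ put
$$Q_i=i+[0,h)^d,\qquad\phi_i(x)=\int_{Q_i}\gamma(z-x)\,dz.$$
The $\phi_i$ are positive, belong to $\mathcal C$ and sum to 1. Since $\log\gamma$ is $1/\sigma$-Lipschitz and $\gamma$ has first moment $O(\sigma)$,
$$\gamma(z-x)=h^{-d}\phi_i(x)(1+O(\sigma))\quad(z\in\overline{Q_i}),\qquad\sum_i\phi_i(x)|i-x|=O(\sigma),\tag{13}$$
with constants depending only on $d$.

For a vector $v$, and cubes $Q_i,Q_j$ sharing a face $\Gamma_{ij}$, define
$$a_{ij}(x,v)=\Big(v\cdot\frac{j-i}h\Big)_+\int_{\Gamma_{ij}}\gamma(z-x)\,d\mathcal H^{d-1}(z).$$
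Set $a_{ij}=0$ for all other pairs. Define also
$$b_{ij}(x,y)=\int_{Q_i}\mathbf 1\{z+y-x\in Q_j\}\,\gamma(z-x)\,dz.$$
The divergence theorem and a translation give, respectively,
$$v\cdot\nabla\phi_i(x)=\sum_{j\ne i}(a_{ji}-a_{ij}),\qquad\phi_i(y)-\phi_i(x)=\sum_{j\ne i}(b_{ji}-b_{ij}).\tag{14}$$
For $i\ne j$ put
$$F_p(i,j)=\int\Big(a_{ij}(x,v_p(x))+\int b_{ij}(x,y)\,K_p(x,dy)\Big)\mu_p(dx).$$

**Step 2: The fluxes approximate $\mathcal G$.** By (13), for neighbouring cubes,
$$a_{ij}=(1+O(\sigma))\,\phi_i(x)\,h^{-2}(v\cdot(j-i))_+.$$
Likewise, for all $i,j$,
$$b_{ij}=(1+O(\sigma))\,\phi_i(x)\,\mathbb P(\Xi=j-i),$$
where $\Xi=h\lfloor V+(y-x)/h\rfloor$ coordinatewise and $V$ is uniform on $[0,1)^d$. This random rounding satisfies
$$\mathbb E\Xi=y-x,\qquad\mathbb E|\Xi|\le\sqrt d\,|y-x|,\qquad\mathbb E|\Xi-(y-x)|^2\le h\sqrt d\,|y-x|.$$
Consequently, for a constant $C$ depending only on $d$,
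$$\sum_{i\ne j}|j-i|\,F_p(i,j)\le Cc(p).\tag{15}$$

Fix $f\in\mathcal D$. We use Taylor's formula and the bound
$$|f(i+z)-f(i)-f(x+z)+f(x)|\le\|\nabla^2f\|_\infty|i-x||z|.$$
With constants now depending on $f$, they give
$$\sum_ja_{ij}\,(f(j)-f(i))=\phi_i(x)\Big[v\cdot\nabla f(x)+O\big((\sigma+|i-x|)\,|v|\big)\Big],$$
$$\sum_jb_{ij}\,(f(j)-f(i))=\phi_i(x)\Big[f(y)-f(x)+O\big((\sigma+|i-x|)\,|y-x|\big)\Big].$$
Integrating and using (13), we obtain
$$\sum_i\Big|\sum_{j\ne i}F_p(i,j)(f(j)-f(i))-\int\phi_i\,\mathcal G_pf\,d\mu_p\Big|\le C_f\,\sigma\,c(p).\tag{16}$$

**Step 3: A Markov chain realizes the fluxes.** Put $m_p(i)=\mu_p\phi_i>0$. By (15), the total flux $\int_0^1\sum_{i\ne j}F_p(i,j)\,dp$ is finite. By (10) and (14), $m_p(i)$ is absolutely continuous in $p$, and
$$\partial_pm_p(i)=\sum_{j\ne i}\big(F_p(j,i)-F_p(i,j)\big).\tag{17}$$
Let $Z^\sigma$ be the chain with initial law $m_0$ and rates $F_p(i,j)/m_p(i)$, run until its possible explosion. Its exit rates $\lambda_p(i)$ are integrable in $p$. Equation (17) can be rewritten as
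$$m_p(i)=m_0(i)\,e^{-\int_0^p\lambda(i)}+\int_0^pe^{-\int_t^p\lambda(i)}\sum_{j\ne i}F_t(j,i)\,dt.$$

Conditioning on the last jump and inducting on $n$ shows that the probability of being at $i$ at time $p$, after at most $n$ jumps, is at most $m_p(i)$. So the expected number of jumps is at most the total flux. The chain therefore does not explode, and its law at time $p$ equals $m_p$. By (15), its total variation satisfies
$$\mathbb E\operatorname{TV}_{[p,q]}(Z^\sigma)\le C\int_p^qc.\tag{18}$$

**Step 4: The chains converge along a subsequence.** By (13), $m_p\to\mu_p$ weakly as $\sigma\to0$. Choose a sequence $\sigma\to0$ along which all finite-dimensional distributions at rational times converge. By lower semicontinuity, the limit obeys (18) on the rationals. Its right limits define a right-continuous process $Z$ of finite expected variation, which agrees with it almost surely at each rational time. The uniform $L^1$ continuity in (18) shows that all finite-dimensional distributions of $Z^\sigma$ converge to those of $Z$. In particular $Z(p)\sim\mu_p$ for every $p$.

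Fix $f\in\mathcal D$ and $p<q$. Let $\Psi$ be a continuous function, bounded by 1, of finitely many coordinates at times at most $p$. Let $g(t,x)$ be bounded and Lipschitz. Dynkin's formula for $Z^\sigma$, together with (16) and (13), gives
$$\Big|\mathbb E\Big[\Psi(Z^\sigma)\Big(f(Z^\sigma(q))-f(Z^\sigma(p))-\int_p^qg(t,Z^\sigma(t))\,dt\Big)\Big]\Big|\le\|\mathcal Gf-g\|_{L^1(\mu_t\,dt)}+O(\sigma).$$
Let $\sigma\to0$, using Fubini's theorem for the time integral, and then let $g\to\mathcal Gf$ in $L^1(\mu_t\,dt)$. It follows that
$$f(Z(p))-\int_0^p\mathcal G_tf(Z(t))\,dt\quad\text{is a martingale.}\tag{19}$$
This extends to $f\in\mathcal C$ by A.1, and proves (11).

**Step 5: The limit is a drift–jump program.** We use the following case of [20, Theorems II.2.42 and II.2.34]. Suppose $Z$ is right-continuous with left limits, (19) holds for the sine and cosine of every linear function, and
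$$\mathbb E\int_0^1\Big(|v_t(Z(t))|+\int|y-Z(t)|\,K_t(Z(t),dy)\Big)dt<\infty.$$
Then the jumps of $Z$ have compensator $K_t(Z(t-),dy)\,dt$, and
$$Z(p)=Z(0)+\int_0^pv_t(Z(t))\,dt+\sum_{t\le p}\Delta Z(t).$$
These hypotheses hold here, since the expectation equals $\int_0^1c$.

**Step 6: The construction is symmetric in time.** Put $\lambda_p^*(i)=\sum_{j\ne i}F_p(j,i)/m_p(i)$. By (17), $\partial_p\log m_p(i)=\lambda^*_p(i)-\lambda_p(i)$. Substituting this into the density of a trajectory with finitely many jumps shows that the time reversal of $Z^\sigma$ is the chain with rates $F_p(j,i)/m_p(i)$ from $i$ to $j$.

Moreover,
$$a_{ji}(x,v)=a_{ij}(x,-v),\qquad b_{ji}(x,y)=b_{ij}(y,x).$$
So $F_p(j,i)$ is exactly the flux from $i$ to $j$ built from $(-v,K^*)$. Estimate (16) and the limiting argument of Step 4 thus apply to the reversed chains, along the same subsequence. This gives (12). ∎

### A.4 Existence of derivatives in mean

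*Proof of Theorem 2.3.* **(a) implies (b).** Take expectations in (4).

**(b) implies (c).** Under (5), $\nabla f_n(X(p))$ is bounded and tends to 0 in probability. The differences $f_n(Y_i)-f_n(Y_i')$ tend to 0 and are bounded by a constant times $\min(|Y_i-Y_i'|,1)$. Dominated convergence gives $L_pf_n\to0$.

**(d) implies (b).** Let $Z$ be a drift–jump reparameterization. Define a finite measure $\Pi$ on triples $(t,x,y)$ by
$$\Pi(A)=\mathbb E\sum_t|\Delta Z(t)|\,\mathbf 1_A(t,Z(t-),Z(t)).$$
Applying the chain rule along each path and taking expectations gives
$$\mu_qf-\mu_pf=\int_p^q\mathbb E[\nabla f(Z(t))\cdot Z'(t)]\,dt+\int_{p<t\le q}\frac{f(y)-f(x)}{|y-x|}\,d\Pi.$$
Disintegrate $\Pi$ as $\Pi_t(dx,dy)\,dt$ plus a measure whose time marginal is singular. The latter contributes zero to the derivative at almost every $p$. So for almost every $p$, first for $f\in\mathcal D_0$ and then by density for all $f\in\mathcal D$,
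$$L_pf=\mathbb E[\nabla f(Z(p))\cdot Z'(p)]+\int\frac{f(y)-f(x)}{|y-x|}\,\Pi_p(dx,dy).$$
Sample $(Y_1',Y_1)$ from the normalization of $\Pi_p$, and let $w_1$ be the mass of $\Pi_p$ divided by $|Y_1-Y_1'|$. Take $w_1=0$ if $\Pi_p=0$. This gives (b).

**(c) implies the final assertion, and hence (a) and (d).** Take $v,k$ from Proposition A.3, and put
$$K_p(x,dy)=k_p(x,y)\,\mu_p(dy),\qquad K_p^*(x,dy)=k_p(y,x)\,\mu_p(dy).$$
Then $c\le(1+\eta)s$ almost everywhere, and (8) is (10). Let $Z$ be the process of Proposition A.4. With $Y\sim\mu_p$ independent of $Z$, define
$$\delta=v_p(Z(p)),\qquad w_R=k_p(Z(p),Y),\qquad w_L=-k_p(Y,Z(p)).$$
The signs and the bound (6) are immediate.

Each path of $Z$ is differentiable almost everywhere, with derivative equal to its drift. By Fubini's theorem, for almost every $p$ we have $dZ(\varepsilon)/\varepsilon\to\delta$ almost surely.

It remains to prove (4) outside a null set of inputs that does not depend on $f$. Let $c_n(t)$ be the part of the integrals defining $c(t)$ that comes from $|x|\ge n$ in the drift term and from $\max(|x|,|y|)\ge n$ in the jump term. Almost every $p$ has $c(p)<\infty$ and is a Lebesgue point of $c$, of every $c_n$, and of each Bochner integrable map
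$$t\mapsto\mathcal G_tf(Z(t))\in L^1(\mathbb P),\qquad f\in\mathcal D_0.$$
For such $p$, define a seminorm on $\mathcal C$ by
$$N(f)=\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\int_p^{p+\varepsilon}\mathbb E\big|\mathcal G_tf(Z(t))-\mathcal G_pf(Z(p))\big|\,dt.$$
It vanishes on $\mathcal D_0$, and $N(f)\le2c(p)\|\nabla f\|_\infty$. So it vanishes on all compactly supported $C^1$ functions. For general $f\in\mathcal C$, the function $f(1-\chi_n)$ vanishes on the ball of radius $n$, and
$$N(f)=N(f(1-\chi_n))\le C_f\,c_n(p)\to0.$$

Conditional expectation is a contraction on $L^1$, so (11) now gives (4) with $w_R$. The same argument applied to $\mathcal G^*$ and (12) shows that the left quotients converge to $-\mathcal G_p^*f(Z(p))$. This is (4) with $w_L$. ∎

*Proof of Corollary 2.4.* Let $DX$ be the derivative measure of the path, and put $u(p)=p+\mathbb E|DX|((0,p])$. With an independent uniform $\Theta\in(0,1)$, set
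$$u_\Theta(p)=u(p-)+\Theta\,(u(p)-u(p-)),$$
$$\hat X(t)=X(0)+DX(\{p>0:u_\Theta(p)\le t\}),\qquad0\le t\le u(1).$$
Then $\hat X(u(p))=X(p)$. The map $u_\Theta$ does not decrease distances, so preimages of null sets are null. Hence $\hat X$ is again a drift–jump program.

The image of the measure $du\otimes d\Theta$ under $(p,\Theta)\mapsto u_\Theta(p)$ is Lebesgue measure. So $\mathbb E|D\hat X|$ is at most Lebesgue measure, and $\hat X$ is absolutely continuous.

Apply Theorem 2.3 on $[0,u(1)]$ to obtain $\hat Z$, and put $Z(p)=\hat Z(u(p))$. For almost every $p$, the derivative $u'(p)\in[1,\infty)$ exists and $u(p)$ avoids the exceptional null set. If $(\delta,w,Y)$ is a derivative in mean of $\hat Z$ at $u(p)$, then $(u'(p)\delta,\,u'(p)w,\,Y)$ is one of $Z$ at $p$. ∎

### A.5 Existence of strict derivatives

*Proof of Theorem 2.5.* Disintegrate the joint law of $(p,X(p),\delta_p,w_p,Y_p)$, with $p$ uniform, to define
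$$v_p(x)=\mathbb E[\delta_p\mid X(p)=x],\qquad K_p(x,A)=\mathbb E\big[w_p\mathbf 1\{Y_p\in A\setminus\{x\}\}\mid X(p)=x\big].$$
By (1), (7) and (8), Proposition A.4 applies. Let $Z$ be the resulting process, and put $\lambda_t=K_t(Z(t),\mathbb R^d)$. The expected number of jumps is $\mathbb E\int_0^1\lambda_t\,dt<\infty$.

**Step 1: A maximal function gives the domination.** Define
$$M_p=\sup_{0<\varepsilon\le1-p}\frac1\varepsilon\int_p^{p+\varepsilon}\big(|v_t(Z(t))|+\lambda_t\big)\,dt.$$
For $g\ge0$ on $[0,1]$, the integral of its Hardy–Littlewood maximal function over $[0,1]$ is at most $C+C\int_0^1g\log(e+g)$ [21, Chapter I]. Apply this along each path. Jensen's inequality and (7) then give $\int_0^1\mathbb EM_p\,dp<\infty$.

By Lebesgue's differentiation theorem and Fubini's theorem, almost every $p$ has the following properties:

- $\mathbb EM_p<\infty$;
- almost surely, $Z$ is differentiable at $p$ with derivative $\delta=v_p(Z(p))$, and $|\delta|\le M_p$;
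- almost surely, $\varepsilon^{-1}\int_p^{p+\varepsilon}K_t(Z(t),\cdot)\,dt\to K_p(Z(p),\cdot)$ weakly as $\varepsilon\downarrow0$.

For the last property it suffices to test against the constant 1 and a countable dense subset of $C_c(\mathbb R^d)$.

Fix such a $p$, and put $B=M_p+1$. Let $J_\varepsilon$ count the jumps in $(p,p+\varepsilon]$. If $J_\varepsilon=0$, then $|dZ(\varepsilon)|\le M_p\varepsilon$. Hence $A_B(\varepsilon)\subset\{J_\varepsilon\ge1\}$, and the compensation formula gives
$$\mathbb P(A_B(\varepsilon)\mid Z(p))\le\mathbb E[J_\varepsilon\mid Z(p)]\le\varepsilon\,\mathbb E[M_p\mid Z(p)].$$
This is (2). Here and below, the compensation formula holds almost surely for all $\varepsilon$ at once, because both of its sides are right-continuous in $\varepsilon$.

**Step 2: The jumps give the limit.** Let $f$ be bounded with bounded derivative, and put
$$\Sigma_\varepsilon=\sum_{p<t\le p+\varepsilon}\big(f(Z(t))-f(Z(t-))\big).$$
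Between jumps the path moves only by its drift, so $|\Delta_\varepsilon f-\Sigma_\varepsilon|\le\|\nabla f\|_\infty M_p\varepsilon$. Off $A_B(\varepsilon)$ we also have $|\Delta_\varepsilon f|\le\|\nabla f\|_\infty B\varepsilon$. Therefore
$$\varepsilon^{-1}\big|\Delta_\varepsilon f\,\mathbf 1_{A_B(\varepsilon)}-\Sigma_\varepsilon\big|\le2\|\nabla f\|_\infty B\,\mathbf 1\{J_\varepsilon\ge1\}.$$
The right side is dominated and tends to 0 almost surely, so its conditional expectation given $Z(p)$ does too.

By compensation,
$$\varepsilon^{-1}\mathbb E[\Sigma_\varepsilon\mid Z(p)]=\mathbb E\Big[\frac1\varepsilon\int_p^{p+\varepsilon}\!\!\int\big(f(y)-f(Z(t))\big)K_t(Z(t),dy)\,dt\,\Big|\,Z(p)\Big].$$
The inner average is bounded by $2\|f\|_\infty M_p$. By the weak convergence in Step 1 and the continuity of $Z$ at $p$, it tends almost surely to
$$\int\big(f(y)-f(Z(p))\big)K_p(Z(p),dy).$$
Draw $(w,Y)$ from the conditional law of $(w_p,Y_p)$ given $X(p)=x$, evaluated at $x=Z(p)$. The last integral is then $\mathbb E[w(f(Y)-f(Z(p)))\mid Z(p)]$. Conditional dominated convergence gives (3). Sharpness of the logarithm was proved in Section 3.3. ∎
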